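\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newcommand{\Es}{\mathbb{E}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Kalman Filtering Under Memory Constraints:\\
the Near-Optimality of Low-Rank Linear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the filtering of a Gaussian, possibly degenerate, process over $T$ steps by an arbitrary recursive algorithm whose memory carries at most $b$ nats about the data. An example is a nonlinear, randomized and time-varying machine with $e^b$ states. We prove that, for every such algorithm and every $0<\epsilon\leq1$, there is a time-varying linear filter of order $O(\epsilon^{-1}b\log 2T)$ whose excess error covariance over the Kalman filter is at most $1+\epsilon$ times that of the algorithm, at every time and in every direction. No assumption on dimension or stability is needed, and the order is optimal up to the logarithm. If the covariance of the observations is within a factor $\kappa$ of that of a non-degenerate white sequence, an order below $2b/\ln(1+\epsilon/\kappa)$ suffices for every horizon, and the filter can be designed by rounding a convex program. This bound is exact for $\kappa=1$. Finally, over Kullback-Leibler ambiguity sets, which contain non-Gaussian laws, random mixtures of linear filters of order $O(\epsilon^{-1}\ln N\log 2T)$ achieve the minimax risk of $N$-state filters up to the factor $1+\epsilon$.
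\end{abstract}

\begin{IEEEkeywords}
Low-rank filtering, finite memory, reduced-order Kalman filter, minimax problem, convex relaxation.
\end{IEEEkeywords}

\section{Introduction}
The Kalman filter is optimal for linear Gaussian models, but its state is as large as that of the model. When this is not affordable, the usual remedy is a low-rank or reduced-order linear filter, see for instance \cite{Dee,BH,BS,Pnev,MT,Schmidt,Pfortner}.

Low-rank filters have also been studied under model uncertainty. With large-scale applications in mind, Yi and Zorzi \cite{YZ} extended the minimax filter of Levy and Nikoukhah \cite{LN} to degenerate densities. In their filter the rank is dictated by the model. In \cite[Remark 2]{YZ} they consider forcing the estimator through a narrower linear layer, and they observe that the game then loses its convexity. A more basic question lies behind this remark. Once the data must pass through a bottleneck at each step, the argument which makes linear filters optimal no longer applies. Is a low-rank linear filter still the right architecture? Or can a nonlinear algorithm with little memory, such as a small recurrent network in finite precision, do what only a large linear filter can do?

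Inference with finite memory goes back to \cite{HC}, see \cite{BOS} for a survey. For Gaussian data, linear Gaussian compression is known to be optimal in one-step problems \cite{CT,Chechik}. The same holds in sequential rate distortion \cite{Tanaka}, where the transmission rate is limited but the memory is not. Linear Gaussian controllers with limited memory are designed in \cite{FT}. The results closest in spirit to ours reduce streaming algorithms to linear sketches \cite{LNW,HLY}. They require the algorithm to work on all sufficiently long streams of updates, and they can fail on restricted streams \cite{KP}. A filter, instead, only has to work under one given law.

The standard argument in the Gaussian setting replaces a nonlinear encoder by a Gaussian one carrying the same information. This is impossible for recursive filters. A nonlinear filter can store low-order digits which look useless until later observations supply the leading ones, as in Wyner-Ziv coding \cite{WZ}. In this way it can beat every noisy linear filter with the same information by an arbitrarily large factor, see Section \ref{sec_ex}.

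The contribution of this paper is to show that low-rank linear filters are nevertheless nearly optimal. For every Gaussian model with horizon $T$, any filter with $b$ nats of memory is matched, up to a factor $1+\epsilon$ in the excess error covariance, by a linear filter of order at most $18(1+\epsilon^{-1})b\log_2(2T)$. Hence every lower bound on the order of linear filters is also a lower bound on the memory of arbitrary algorithms. To the best of our knowledge, no such reduction was available. We then remove the dependence on $T$ in two cases: when the observation covariance is well conditioned, and when the Kalman filter forgets its past. Last, we extend the reduction to minimax filtering.

Only the memory which depends on the data is counted. The coefficients of all filters may depend on time and on the whole model, and the states of a linear filter are real numbers. The general theorem is an existence result, while the well conditioned case comes with a design procedure. We do not know whether the factor $\log 2T$ is necessary in general.

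The paper is organized as follows. Section \ref{sec_static} treats the static problem. Section \ref{sec_dyn} introduces the filtering problem and states the main theorem, which is proved in Section \ref{sec_proof}. Section \ref{sec_free} contains the bounds which do not depend on the horizon. Model uncertainty is considered in Section \ref{sec_rob}. Section \ref{sec_ex} discusses tightness, and Section \ref{sec_concl} concludes.

{\em Notation:} For symmetric matrices, $K\geq0$ ($K>0$) means positive semidefinite (definite); $K^+$ is the pseudo inverse and $\mathrm{Im}(K)$ the image. The Euclidean norm is $|\cdot|$. For scalar random variables, $\langle u,v\rangle=\Es[uv]$ and $\|u\|^2=\Es[u^2]$, and $\pi_{\cG}$ is the orthogonal projection onto the subspace $\cG$. Mutual information, in nats, is $I(\cdot\,;\cdot)$. We use the chain rule and the data processing inequality on standard Borel spaces \cite{Gray}. A finite dimensional space of random variables appearing in a conditioning, or in a mutual information, stands for any of its bases. Throughout, $b>0$ and $\epsilon>0$.

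\section{Low-rank static estimation with finite memory}\label{sec_static}
Let $\mathcal H$ be a finite dimensional space of zero mean, jointly Gaussian, scalar random variables. We work with subspaces of $\mathcal H$, so that degenerate densities need no special treatment. We use the classical consequence of the maximum entropy property \cite{CT}: if $w\sim\mathcal N(0,I)$ and $Z$ is any random element, then
\begin{equation}\label{RD}
I(w;Z)\geq-\tfrac12\ln\det\Es[\Cov(w|Z)].
\end{equation}

\begin{lemma}\label{lem_corr}
Let $\cG\subseteq\mathcal H$ be a subspace, and let $v\in\mathcal H$ satisfy $\|v\|=1$ and $v\perp\cG$. If $g$ is a function of $(Z,\cG)$ with $\|g\|=1$, then
$I(Z;v\,|\,\cG)\geq\frac12\langle g,v\rangle^2$.
\end{lemma}
\begin{IEEEproof}
Since $v$ is independent of $\cG$, we have $I(Z;v|\cG)=I(v;Z,\cG)$. With $\rho=\langle g,v\rangle$, the estimator $\rho g$ of $v$ has mean square error $1-\rho^2$. By (\ref{RD}), $I(v;Z,\cG)\geq-\frac12\ln(1-\rho^2)\geq\rho^2/2$.
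\end{IEEEproof}

The static form of our problem is an immediate consequence of (\ref{RD}).

\begin{proposition}\label{prop_static}
If $I(Z;\mathcal H)\leq b$, there is a subspace $\cS\subseteq\mathcal H$ with $\dim\cS<2b/\ln(1+\epsilon)$ such that
\begin{equation}\label{static}
\|u-\pi_{\cS}u\|^2\leq(1+\epsilon)\,\|u-\Es[u|Z]\|^2,\qquad u\in\mathcal H.
\end{equation}
For every positive integer $n<2b/\ln(1+\epsilon)$ there is such a pair $(\mathcal H,Z)$ for which (\ref{static}) requires $\dim\cS\geq n$.
\end{proposition}
\begin{IEEEproof}
Let $w$ be an orthonormal basis of $\mathcal H$ and $P=\Es[\Cov(w|Z)]\leq I$. Let $\cS$ be spanned by the variables $a^\top w$, where $a$ is an eigenvector of $P$ with eigenvalue below $(1+\epsilon)^{-1}$. Then (\ref{static}) holds, and the bound on the dimension follows from (\ref{RD}).

For the second claim take $\dim\mathcal H=n$, and let $Z$ be $w$ plus Gaussian noise, with $\Cov(w|Z)=e^{-2b/n}I$. Then $I(w;Z)=b$. If $\dim\cS<n$, a unit vector $u\perp\cS$ violates (\ref{static}), because $(1+\epsilon)e^{-2b/n}<1$.
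\end{IEEEproof}

\begin{remark}
Proposition \ref{prop_static} cannot simply be applied at each time. The subspace selected at time $t$ need not be computable from the one selected at time $t-1$ and the new observation.
\end{remark}

\section{Filtering with finite memory}\label{sec_dyn}
The model of main interest is
\begin{equation}\label{ss}
x_{t+1}=A_tx_t+B_tv_t,\qquad y_t=C_tx_t+D_tv_t,\qquad 1\leq t\leq T,
\end{equation}
where $y_t\in\Rs^p$, $x_1=B_0v_0$, and $v_0,\ldots,v_T$ is normalized white Gaussian noise. The vector to be estimated at time $t$ is denoted by $\xi_t$. It is $x_{t+1}$ in prediction, $x_t$ in filtering, and a past state in fixed-lag smoothing. No rank condition is imposed. In fact we only assume that
\[
(\xi_t,y_t)_{1\leq t\leq T}\ \text{ is zero mean and jointly Gaussian.}
\]
We stack $y_1,\ldots,y_t$ in $Y_t$ and write $Y=Y_T$. The error covariance of the Kalman filter is $\bar P_t=\Cov(\xi_t|Y_t)$.

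A \emph{filter with memory $b$} is a recursion
\begin{equation}\label{nl}
Z_t=\varphi_t(Z_{t-1},y_t,\omega_t),\qquad \hat\xi_t=g_t(Z_t),\qquad I(Z_t;Y_t)\leq b.
\end{equation}
Here $\varphi_t$ and $g_t$ are arbitrary measurable maps, with $\hat\xi_t$ square integrable. The elements $Z_0,\omega_1,\ldots,\omega_T$ are independent of each other and of the model. We set $P_t^Z=\Es[(\xi_t-\hat\xi_t)(\xi_t-\hat\xi_t)^\top]$. An \emph{$N$-state filter}, $N\geq2$, is the case in which $Z_t$ consists of a symbol in $\{1,\ldots,N\}$ and of a random seed independent of the model. It has memory $\ln N$ under every law of the data.

A \emph{linear filter of order $k$} is a recursion
\begin{equation}\label{lin}
z_t=F_tz_{t-1}+G_ty_t,\qquad \hat\xi_t=H_tz_t,\qquad z_t\in\Rs^k,\quad z_0=0,
\end{equation}
with deterministic matrices. The second moment of its error is denoted by $P_t^\ell$. For the optimal $H_t$, the matrix $P_t^\ell$ is $\Cov(\xi_t)$ minus a matrix of rank at most $k$. This is the low-rank structure used in \cite{Pnev,Pfortner}.

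\begin{theorem}\label{th_main}
Consider any zero mean Gaussian model and any filter with memory $b$. There is a linear filter of order
\begin{equation}\label{order}
k\leq18\,(1+\epsilon^{-1})\,b\,\log_2(2T)
\end{equation}
such that
\begin{equation}\label{main}
P_t^\ell-\bar P_t\leq(1+\epsilon)\,(P_t^Z-\bar P_t),\qquad 1\leq t\leq T.
\end{equation}
\end{theorem}

\begin{remark}
Inequality (\ref{main}) implies $P_t^\ell\leq(1+\epsilon)P_t^Z$, but it is stronger. However close the nonlinear filter is to the Kalman filter, the linear one is almost as close. The proof also shows that $F_t$ and $G_t$ do not depend on the choice of $\xi_t$.
\end{remark}

\section{Construction of the low-rank filter}\label{sec_proof}
Let $\cY_{(t,s]}$ be the span of the components of $y_{t+1},\ldots,y_s$, with $\cY_{(s,s]}=\{0\}$. We call a sequence of subspaces \emph{admissible} if
\begin{equation}\label{adm}
\cS_0=\{0\},\qquad \cS_t\subseteq\cS_{t-1}+\cY_{(t-1,t]}.
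\end{equation}
If moreover $\dim\cS_t\leq k$, let $z_t$ be a basis of $\cS_t$ padded with zeros. Then $z_t$ obeys a recursion of the form (\ref{lin}).

We need only two properties of (\ref{nl}):
\begin{itemize}
\item[(M1)] $I(Z_t;Y)\leq b$ for $1\leq t\leq T$;
\item[(M2)] for $1\leq t\leq s\leq T$, $Z_s$ and $Y$ are conditionally independent given $(Z_t,\cY_{(t,s]})$.
\end{itemize}
The first holds because $Z_t$ depends on $Y$ only through $Y_t$. The second follows by iterating the recursion.

\begin{proposition}\label{prop_core}
Assume (M1) and (M2). There is an admissible sequence whose dimensions obey the bound (\ref{order}) and such that, for every $s$,
\begin{equation}\label{core}
\|u-\pi_{\cS_s}u\|^2\leq(1+\epsilon)\,\|u-\Es[u|Z_s]\|^2,\qquad u\in\cY_{(0,s]}.
\end{equation}
\end{proposition}

The sequence is built by Algorithm \ref{alg}, with $\gamma=\epsilon/(1+\epsilon)$. Whenever $Z_s$ knows something that $\cS_s$ does not, the algorithm goes back to a time $t_\star$ and installs a new accumulator on the interval $(t_\star,s]$. We call this a \emph{move}. The counter $k_t$ records the number of accumulators running at time $t$. The counter $\chi_t$ records a charge against the information in $Z_t$. This is an entropy increment argument in the sense of \cite{Tao}, with one budget for each time.

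\begin{algorithm}[h]
\caption{Construction of the admissible sequence}\label{alg}
\begin{algorithmic}[1]
\State $\cS_t\gets\{0\}$, $k_t\gets0$, $\chi_t\gets0$ for all $t$
\For{$s=1,\ldots,T$}
\While{some unit $u\in\cY_{(0,s]}$, $u\perp\cS_s$, has $\|\Es[u|Z_s,\cS_s]\|^2>\gamma$}
\State $g\gets\Es[u|Z_s,\cS_s]/\|\Es[u|Z_s,\cS_s]\|$
\State $\cG_t\gets\cS_t+\cY_{(t,s]}$ and $\Gamma(t)\gets\|\pi_{\cG_t}g\|^2$ for $0\leq t\leq s$
\State\label{step_start} Select $t_\star<s$ with $\Gamma(t_\star)\geq\gamma/2$, by the rule in Lemma \ref{lem_order}
\State Write $\pi_{\cG_{t_\star}}g=e_{t_\star}+\cdots+e_s$, with $e_{t_\star}\in\cS_{t_\star}$ and $e_t\in\cY_{(t-1,t]}$ for $t>t_\star$
\For{$t=t_\star+1,\ldots,s$}
\State $\cS_t\gets\cS_t+\mathrm{span}(e_{t_\star}+\cdots+e_t)$
\State $k_t\gets k_t+1$, \quad $\chi_t\gets\chi_t+\Gamma(t_\star)-\Gamma(t)$
\EndFor
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

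A move adds consecutive partial sums, so it preserves (\ref{adm}) and the inequality $\dim\cS_t\leq k_t$. By (\ref{adm}),
\[
\cY_{(0,s]}=\cG_0\supseteq\cG_1\supseteq\cdots\supseteq\cG_s=\cS_s,
\]
and thus $\Gamma$ is nonincreasing. Moreover $\Gamma(0)\geq\langle g,u\rangle^2>\gamma$. Since $u\perp\cS_s$, also $g\perp\cS_s$, so that $\Gamma(s)=0$.

The accumulator computes a projection of the nonlinear estimate $g$, and not of the variable $u$ being estimated. This is what allows it to be charged at all the intermediate times.

\begin{lemma}\label{lem_budget}
For any choice of $t_\star$ with $\Gamma(t_\star)\geq\gamma/2$ in Step \ref{step_start}, we have $\chi_t\leq2b$ throughout the algorithm. In particular, at most $4b/\gamma$ moves are made for each $s$.
\end{lemma}
\begin{IEEEproof}
Fix $t\geq1$. From the stage $s=t$ on, the space $\cG_t=\cS_t+\cY_{(t,s]}$ can only grow. Hence $I(Z_t;\cG_t)$ never decreases, and it stays in $[0,b]$ by (M1).

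Consider a move with $t_\star<t\leq s$ and $\Gamma(t_\star)>\Gamma(t)$. Since $e_{t+1}+\cdots+e_s\in\cG_t$, the move enlarges $\cG_t$ by the vector $\pi_{\cG_{t_\star}}g$. Its component orthogonal to $\cG_t$ is
\[
v=\pi_{\cG_{t_\star}}g-\pi_{\cG_t}g,\qquad \|v\|^2=\langle g,v\rangle=\Gamma(t_\star)-\Gamma(t),
\]
where all spaces are taken before the move. The variable $g$ is a function of $(Z_s,\cG_t)$, because $\cS_s\subseteq\cG_t$. By the chain rule, $I(Z_t;\cG_t)$ increases by
\[
I(Z_t;v\,|\,\cG_t)\geq I(Z_s;v\,|\,\cG_t)\geq\tfrac12\big(\Gamma(t_\star)-\Gamma(t)\big).
\]
The first inequality is data processing: it uses (M2) and $\cY_{(t,s]}\subseteq\cG_t$. The second is Lemma \ref{lem_corr} applied to $v/\|v\|$. Summing over the moves gives $\chi_t\leq2b$. Finally, each move at stage $s$ adds at least $\gamma/2$ to $\chi_s$.
\end{IEEEproof}

Just after $t_\star$, an accumulator occupies a state while producing almost no charge. It remains to select the starting times so that these stretches do not pile up. We use an exponential potential, as in online load balancing \cite{Aspnes}.

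\begin{lemma}\label{lem_order}
The times $t_\star$ can be selected so that $k_t\leq18\,b\,\gamma^{-1}\log_2(2T)$ for all $t$.
\end{lemma}
\begin{IEEEproof}
Let $m=\lfloor\log_{3/2}T\rfloor+1$ and $\delta=\gamma/(2m)$. Define
\[
\psi_t=2^{k_t}\,4^{-\chi_t/\delta},\qquad \Psi=\sum_{t=1}^T\psi_t .
\]
Initially $\Psi=T$. Given a move, for $0\leq j\leq m$ let $t_j$ be the last time at which $\Gamma\geq\gamma/2+j\delta$. These times exist, and $t_m\leq\cdots\leq t_0<s$. Put $U_j=\sum_{t_j<t\leq s}\psi_t$.

Suppose that $U_j\leq\frac32U_{j-1}$ for some $j\geq1$. Then we select $t_\star=t_j$. Each $t\in(t_{j-1},s]$ is charged at least $\delta$, so $\psi_t$ is at least halved. For $t\in(t_j,t_{j-1}]$, $\psi_t$ is at most doubled. The change of $\Psi$ is therefore at most
\[
(U_j-U_{j-1})-\tfrac12U_{j-1}\leq0 .
\]
If there is no such $j$, then $U_0\leq(2/3)^mU_m\leq\Psi/T$. In this case we select $t_\star=t_0$, and $\Psi$ increases by at most $U_0$.

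Thus each move multiplies $\Psi$ by at most $1+1/T$. By Lemma \ref{lem_budget} there are at most $4bT/\gamma$ moves, so $\Psi\leq Te^{4b/\gamma}$. Using $\chi_t\leq2b$, we obtain
\[
k_t\leq\log_2\Psi+\frac{2\chi_t}{\delta}\leq\log_2T+\frac{4b}{\gamma}\log_2e+\frac{8mb}{\gamma}.
\]
If $4b/\gamma<1$, no move is made and $k_t=0$. Otherwise $\log_2T\leq(4b/\gamma)\log_2T$. Since $m\leq1.71\log_2T+1$, we conclude that $k_t\leq(b/\gamma)(17.7\log_2T+13.8)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop_core}]
The algorithm terminates by Lemma \ref{lem_budget}. The bound on the dimensions follows from Lemma \ref{lem_order} and $\gamma^{-1}=1+\epsilon^{-1}$. Consider the end of stage $s$. Let $u\in\cY_{(0,s]}$ and $u'=u-\pi_{\cS_s}u$. The stopping condition gives
\[
\|u-\Es[u|Z_s]\|^2\geq\|u-\Es[u|Z_s,\cS_s]\|^2=\|u'\|^2-\|\Es[u'|Z_s,\cS_s]\|^2\geq(1-\gamma)\|u'\|^2 .
\]
This is (\ref{core}). Later stages can only enlarge $\cS_s$, which preserves (\ref{core}).
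\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th_main}]
Take the sequence of Proposition \ref{prop_core} and the estimate $\Es[\xi_t|\cS_t]$. Given a vector $\alpha$, let $u=\Es[\alpha^\top\xi_t|Y_t]\in\cY_{(0,t]}$. The Kalman error $\alpha^\top\xi_t-u$ has zero mean and is independent of $(Y_t,Z_t)$. Therefore
\[
\alpha^\top(P_t^\ell-\bar P_t)\alpha=\|u-\pi_{\cS_t}u\|^2,\qquad
\alpha^\top(P_t^Z-\bar P_t)\alpha\geq\|u-\Es[u|Z_t]\|^2,
\]
and (\ref{main}) follows from (\ref{core}).
\end{IEEEproof}

\section{Bounds independent of the horizon}\label{sec_free}
We first assume that $K_Y=\Es[YY^\top]$ satisfies
\begin{equation}\label{cond}
R\leq K_Y\leq\kappa R
\end{equation}
for some block diagonal $R>0$ with $p\times p$ blocks. For instance, let (\ref{ss}) be stationary with $A$ stable, $BD^\top=0$ and $DD^\top>0$. Then (\ref{cond}) holds for every $T$ with
\[
\kappa=1+\sup_{|z|=1}\big\|(DD^\top)^{-1/2}C(zI-A)^{-1}B\big\|_2^2 ,
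\]
where $\|\cdot\|_2$ is the spectral norm. Rescaling each $y_t$, we may take $R=I$. Let $E_t$ be the orthogonal projection of $\Rs^{pT}$ onto the $t$-th block of coordinates.

Let $\mathcal F_b$ be the convex set of sequences $(\Pi_t,L_t,M_t)_{1\leq t\leq T}$ such that, with $\Pi_0=0$,
\begin{equation}\label{relax}
\Pi_t\leq\Pi_{t-1}+E_t,\qquad \Pi_t<I,\qquad \ln\det(I-\Pi_t)\geq-2b,\qquad
\begin{bmatrix}\Pi_t&L_t^\top\\ L_t&M_t\end{bmatrix}\geq0 .
\end{equation}
This set does not depend on the model. To each of its points we associate
\begin{equation}\label{Q}
Q_t=\Es[(\xi_t-L_tY)(\xi_t-L_tY)^\top]+M_t-L_tL_t^\top .
\end{equation}
The matrix $Q_t$ is affine in the second moments of the model. Its quadratic part in $L_t$ is $L_t(K_Y-I)L_t^\top$, so it is matrix convex on $\mathcal F_b$ when $K_Y\geq I$.

\begin{lemma}\label{lem_relax}
Consider a zero mean Gaussian model with $K_Y\geq I$. For every filter with memory $b$ there is a point of $\mathcal F_b$ with $Q_t=P_t^Z$ for all $t$.
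\end{lemma}
\begin{IEEEproof}
Let $w=K_Y^{-1}Y+w'$, where $w'\sim\mathcal N(0,I-K_Y^{-1})$ is independent of everything else. Then $w\sim\mathcal N(0,I)$, and $Y^\circ=Y-w$ is independent of $w$. Define
\[
\hat w_t=\Es[w|Z_t,Y^\circ],\qquad \Pi_t=\Es[\hat w_t\hat w_t^\top].
\]
Given $Y^\circ$, the memory $Z_{t-1}$ depends only on the first $t-1$ blocks of $w$. Hence
\[
\Es[w\,|\,Z_{t-1},Y^\circ,E_tw,\omega_t]=\hat w_{t-1}+E_tw,
\]
and this vector has covariance $\Pi_{t-1}+E_t$. Since $(Z_t,Y^\circ)$ is a function of the conditioning variables, $\Pi_t\leq\Pi_{t-1}+E_t$. Furthermore,
\[
I(w;Z_t,Y^\circ)=I(w;Z_t|Y^\circ)\leq I(w,Y^\circ;Z_t)=I(Y;Z_t)\leq b .
\]
By (\ref{RD}), the second and the third constraint in (\ref{relax}) hold.

Now write $\hat\xi_t=L_tY+r$ with $\Es[rY^\top]=0$. The residual $r$ is a function of $Y$ and of the randomization of the filter. Both $w$ and $\xi_t$ are linear functions of $Y$ plus zero mean terms independent of $r$. Thus $\Es[rw^\top]=0$ and $\Es[r\xi_t^\top]=0$. The vector
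\[
h=\hat\xi_t-L_tY^\circ=L_tw+r
\]
is a function of $(Z_t,Y^\circ)$, so $\Es[h\hat w_t^\top]=\Es[hw^\top]=L_t$. Set $M_t=\Es[hh^\top]=L_tL_t^\top+\Es[rr^\top]$. The block matrix in (\ref{relax}) is then the second moment of $(\hat w_t,h)$, and it is positive semidefinite. Finally,
$P_t^Z=\Es[(\xi_t-L_tY)(\xi_t-L_tY)^\top]+\Es[rr^\top]=Q_t$.
\end{IEEEproof}

The next lemma rounds a point of $\mathcal F_b$ to a linear filter. It relies on maximal nonpositive subspaces, a tool familiar from Hankel norm approximation \cite{BallHelton,DV}.

\begin{lemma}\label{lem_round}
For every point of $\mathcal F_b$ and every $\eta>0$ there is a linear filter of order less than $2b/\ln(1+\eta)$, not depending on the model, with the following property. Under every law, Gaussian or not, with finite second moments and $K_Y\leq\kappa I$, we have $P_t^\ell\leq(1+\kappa\eta)Q_t$ for all $t$.
\end{lemma}
\begin{IEEEproof}
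We recall a standard fact. If a quadratic form $q$ has $d$ positive eigenvalues and $q\leq0$ on a subspace $\cV$, then $\cV$ lies in a subspace of codimension $d$ on which $q\leq0$. Indeed, split $a=a_++a_-$ along the eigenspaces, so that $q(a)=q_+(a_+)-q_-(a_-)$ with $q_+>0$ and $q_-\geq0$. Then $\cV$ is a graph $a_+=\Theta a_-$ over a subspace $\mathcal D$, and $q_+(\Theta a_-)\leq q_-(a_-)$. It suffices to extend $\Theta$ by zero on a complement of $\mathcal D$ which is $q_-$-orthogonal to $\mathcal D$.

Define
\[
J_t=(I-\Pi_t)^{-1},\qquad q_t(a)=a^\top J_ta-(1+\eta)|a|^2 .
\]
Since $J_t\geq I$ and $\ln\det J_t\leq2b$, the form $q_t$ has fewer than $2b/\ln(1+\eta)$ positive eigenvalues. From $0\leq\Pi_{t-1}\leq E_1+\cdots+E_{t-1}$ we get $\Pi_{t-1}E_t=0$. Hence, if $E_ta=0$,
\[
a^\top J_ta=\sup_d\{2d^\top a-d^\top(I-\Pi_t)d\}
\leq\sup_d\{2d^\top a-d^\top(I-\Pi_{t-1}-E_t)d\}\leq a^\top J_{t-1}a .
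\]
In the last step we replaced $d$ by $(I-E_t)d$, which does not change the expression in braces. Thus $q_t\leq q_{t-1}$ on $\ker(E_t)$.

Start from $\cV_0=\Rs^{pT}$, on which $q_0\leq0$. Recursively, use the fact above to extend $\cV_{t-1}\cap\ker(E_t)$ to a subspace $\cV_t$, of codimension less than $2b/\ln(1+\eta)$, on which $q_t\leq0$. Then $\cV_t^\perp\subseteq\cV_{t-1}^\perp+\mathrm{Im}(E_t)$, so the coordinates of $Y$ along $\cV_t^\perp$ obey a recursion (\ref{lin}). Let $N_t$ be the orthogonal projection onto $\cV_t$. We take the estimate $L_t(I-N_t)Y$.

Fix $\alpha$, and set $c=L_t^\top\alpha$ and $\beta=\alpha^\top(M_t-L_tL_t^\top)\alpha$. The last constraint in (\ref{relax}) gives $c\in\mathrm{Im}(\Pi_t)$ and $\beta\geq c^\top(\Pi_t^+-I)c\geq0$. For $a\in\cV_t$, the Cauchy-Schwarz inequality in an eigenbasis of $\Pi_t$ yields
\[
(c^\top a)^2\leq\big(c^\top(\Pi_t^+-I)c\big)\big(a^\top(J_t-I)a\big)\leq\beta\eta|a|^2 .
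\]
Taking $a=N_tc$ we find $|N_tc|^2\leq\eta\beta$, and so $\|c^\top N_tY\|^2\leq\kappa\eta\beta$. Therefore
\[
\alpha^\top P_t^\ell\alpha\leq\Big(\|\alpha^\top(\xi_t-L_tY)\|+\sqrt{\kappa\eta\beta}\Big)^2
\leq(1+\kappa\eta)\big(\|\alpha^\top(\xi_t-L_tY)\|^2+\beta\big).
\]
The last factor is $\alpha^\top Q_t\alpha$.
\end{IEEEproof}

\begin{theorem}\label{th_free}
Consider a zero mean Gaussian model satisfying (\ref{cond}).
\begin{enumerate}
\item For every filter with memory $b$, (\ref{main}) holds for some linear filter of order
\begin{equation}\label{order2}
k<\frac{2b}{\ln(1+\epsilon/\kappa)} .
\end{equation}
\item Given weights $W_t\geq0$, the value of the convex program $\inf_{\mathcal F_b}\sum_t\tr(W_tQ_t)$ is a lower bound on $\sum_t\tr(W_tP_t^Z)$ for all filters with memory $b$. Any feasible point can be rounded to a linear filter satisfying (\ref{order2}) whose cost is at most $1+\epsilon$ times the objective at that point.
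\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The second claim follows from Lemmas \ref{lem_relax} and \ref{lem_round} with $\eta=\epsilon/\kappa$. For the first, apply the same lemmas with $\Es[\xi_t|Y_t]$ in place of $\xi_t$. This substitution lowers the error matrix of every causal estimator by exactly $\bar P_t$.
\end{IEEEproof}

For unstable models, (\ref{cond}) generally fails to hold uniformly in $T$. In that case $T$ can be replaced by the time which the Kalman filter takes to forget. The guarantee then concerns the total error.

\begin{corollary}\label{cor_forget}
Consider a zero mean Gaussian model on $t=1,2,\ldots$, and let $\epsilon\leq1$. Assume that, for some positive integer $\tau$,
\begin{equation}\label{forget}
\Cov(\xi_t|y_{t-\tau+1},\ldots,y_t)\leq(1+\epsilon^2)\bar P_t,\qquad t>\tau .
\end{equation}
Then for every filter with memory $b$ there is a linear filter of order at most $36(1+\epsilon^{-1})b\log_2(4\tau)$ such that $P_t^\ell\leq(1+5\epsilon)P_t^Z$ for all $t\geq1$.
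\end{corollary}
\begin{IEEEproof}
Properties (M1) and (M2) hold on each window $(j\tau,(j+2)\tau]$, $j\geq0$. Apply Proposition \ref{prop_core} to each window. At most two of the resulting filters run at any time, and we use the older one. It has seen either all the data or at least the last $\tau$ observations.

Write $\alpha^\top\xi_t=u_0+u_1+u_2$, where $u_0$ is the Kalman error and $u_1$ is the projection onto the observations seen by that filter. The three terms are orthogonal, and $\|u_2\|\leq\epsilon\|u_0\|$ by (\ref{forget}). With $e=\|u_1+u_2-\alpha^\top g_t(Z_t)\|$, we have $\alpha^\top P_t^Z\alpha=\|u_0\|^2+e^2$. By (\ref{core}),
\begin{align*}
\alpha^\top P_t^\ell\alpha&\leq\|u_0\|^2+\|u_2\|^2+(1+\epsilon)(e+\|u_2\|)^2\\
&\leq(1+\epsilon^2)\|u_0\|^2+(1+\epsilon)^2(e^2+\epsilon\|u_0\|^2)\leq(1+5\epsilon)(\|u_0\|^2+e^2).
\end{align*}
\end{IEEEproof}

\begin{remark}
Let (\ref{ss}) have constant parameters, with $BD^\top=0$, $DD^\top>0$, $(A,B)$ reachable and $(A,C)$ observable. The iterates of the Riccati map converge to a positive definite limit, uniformly in the initial condition, by the contraction argument of \cite{Bougerol}. Hence (\ref{forget}) holds for $\xi_t=x_{t+1}$ and some finite $\tau$, whether or not $A$ is stable.
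\end{remark}

\section{Low-rank filtering under model uncertainty}\label{sec_rob}
We now assume that the actual law $\tilde f$ of $(\xi_t,y_t)_{t\leq T}$ is only known to lie in an ambiguity set $\mathcal B$. The risk of a filter and the minimax risk of $N$-state filters are
\[
\mathcal J(\tilde f,\hat\xi)=\sum_{t=1}^T\Es_{\tilde f}|\xi_t-\hat\xi_t|^2,\qquad
\mathcal J_N=\inf_{N\text{-state filters}}\ \sup_{\tilde f\in\mathcal B}\mathcal J(\tilde f,\hat\xi).
\]
The set $\mathcal B$ may contain non-Gaussian laws. We require the following property.
\begin{itemize}
\item[(G)] The second moment matrices of the laws in $\mathcal B$ form a convex compact set $\mathcal K$, and $\mathcal N(0,K)\in\mathcal B$ for every $K\in\mathcal K$.
\end{itemize}

To obtain examples, keep the equations (\ref{ss}) and let $\tilde f$ be the actual law of $v=(v_0,\ldots,v_T)$. Let $d_t$ be the Kullback-Leibler divergence of the conditional law of $v_t$ given $v_0,\ldots,v_{t-1}$ from $\mathcal N(0,I)$, averaged under $\tilde f$. The sum of the $d_t$ is the divergence between the actual and the nominal law of $v$. As in \cite{YZ}, the deterministic relations of a degenerate model are not perturbed. Differently from the myopic game in \cite{LN,YZ}, the constraints below hold on average, the transitions may depend on the past, and nature selects the whole law at once.

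\begin{lemma}\label{lem_G}
The incremental set $\{d_t\leq c_t,\ 0\leq t\leq T\}$ and the ball $\{\sum_td_t\leq c\}$ both satisfy (G).
\end{lemma}
\begin{IEEEproof}
A law with finite divergence has a finite second moment $V=\Es_{\tilde f}[vv^\top]>0$. Let $V_{tt}$ be its $t$-th diagonal block. Let $V_{t|t-1}$ be the Schur complement of this block with respect to the preceding ones. By the maximum entropy property,
\[
2d_t\geq\tr V_{tt}-\ln\det V_{t|t-1}-\dim v_t,
\]
with equality for $\mathcal N(0,V)$. Hence the attainable matrices $V$ are exactly those for which the right hand sides satisfy the constraints, and each is attained by $\mathcal N(0,V)$. The right hand side is convex in $V$, because the Schur complement is concave.

Since $V_{t|t-1}\leq V_{tt}$, the constraints bound each $V_{tt}$. They also bound $\det V=\prod_t\det V_{t|t-1}$ away from zero. So the set of attainable $V$ is convex and compact. The vector $(\xi_t,y_t)_{t\leq T}$ is a fixed linear image of $v$, and (G) follows.
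\end{IEEEproof}

A \emph{mixture} of linear filters draws one of finitely many linear filters at time zero, independently of the data. Nature does not observe the draw.

\begin{theorem}\label{th_rob}
Assume (G).
\begin{enumerate}
\item Over mixtures of linear filters of order at most $18(1+\epsilon^{-1})\ln N\,\log_2(2T)$,
\begin{equation}\label{minimax}
\inf_{\hat\xi}\ \sup_{\tilde f\in\mathcal B}\mathcal J(\tilde f,\hat\xi)\leq(1+\epsilon)\mathcal J_N .
\end{equation}
\item Suppose that (\ref{cond}) holds on all of $\mathcal B$, with the same $R$ and $\kappa$. Then (\ref{minimax}) holds over deterministic linear filters of order less than $2\ln N/\ln(1+\epsilon/\kappa)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use the minimax theorem of \cite{Sion} in the following form. If a continuous function is convex in $\theta$ on a convex set and concave in $K$ on a convex compact set, then $\inf_\theta\sup_K=\sup_K\inf_\theta$.

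The risk of a linear filter has the form $\tr(\Lambda K)$, where $K$ is the second moment of $\tilde f$ and $\Lambda$ depends only on the filter. Mixtures correspond to the convex hull of these matrices $\Lambda$. The left hand side of (\ref{minimax}) therefore equals $\sup_{K\in\mathcal K}\inf_\Lambda\tr(\Lambda K)$. Fix $K\in\mathcal K$ and an $N$-state filter $\hat\xi'$ with finite worst-case risk. Theorem \ref{th_main}, applied to $\mathcal N(0,K)\in\mathcal B$, gives
\[
\inf_\Lambda\tr(\Lambda K)\leq(1+\epsilon)\,\mathcal J(\mathcal N(0,K),\hat\xi')\leq(1+\epsilon)\sup_{\tilde f\in\mathcal B}\mathcal J(\tilde f,\hat\xi').
\]
This proves the first claim.

For the second, take $R=I$ and $b=\ln N$. The function $\sum_t\tr Q_t$ is convex on $\mathcal F_b$ and affine on $\mathcal K$. By the minimax theorem and Lemma \ref{lem_relax},
\[
\inf_{\mathcal F_b}\ \sup_{\mathcal K}\sum_t\tr Q_t=\sup_{\mathcal K}\ \inf_{\mathcal F_b}\sum_t\tr Q_t\leq\mathcal J_N .
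\]
The rounding in Lemma \ref{lem_round}, with $\eta=\epsilon/\kappa$, does not depend on the law. It loses at most the factor $1+\epsilon$ under every $\tilde f\in\mathcal B$.
\end{IEEEproof}

\begin{remark}
On the ball $\{\sum_td_t\leq c\}$, $c>0$, the eigenvalues of $V$ lie between the two roots $\rho_-<1<\rho_+$ of $\rho-1-\ln\rho=2c$. Hence, if the nominal model satisfies (\ref{cond}), the second claim applies with $\kappa\rho_+/\rho_-$ in place of $\kappa$. We do not solve exactly the rank-constrained game of \cite[Remark 2]{YZ}. Rather, its lack of convexity is bypassed, by mixing in the first claim and by the relaxation (\ref{relax}) in the second.
\end{remark}

\section{Examples and tightness}\label{sec_ex}
{\em The order $b/\epsilon$ is necessary.} Take $\xi_1=y_1=w$ and $Z_1=Z$ as in the second part of Proposition \ref{prop_static}. Let the later observations, if any, be independent and be ignored by the filter. Then $\kappa=1$, and (\ref{main}) forces $k\geq n$. Here $n$ is any integer below $2b/\ln(1+\epsilon)$. So (\ref{order2}) cannot be improved for $\kappa=1$. For $\epsilon\leq\min(1,b)$, the bound (\ref{order}) is optimal up to a factor $O(\log2T)$.

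{\em Gaussian filters with the same information do not suffice.} Let $y_1\sim\mathcal N(0,\sigma^2)$ and $y_2=y_1+\xi_2$, with $\xi_2\sim\mathcal N(0,1)$ independent of $y_1$. Consider the $N$-state filter
\[
Z_1=\lfloor\sqrt Ny_1\rfloor\bmod N,\qquad Z_2=(\lfloor\sqrt Ny_2\rfloor-Z_1)\bmod N,\qquad \hat\xi_2=Z_2/\sqrt N,
\]
where residues are taken in $[-N/2,N/2)$. Its error is at most $N^{-1/2}$ unless $|\xi_2|\geq\sqrt N/2-N^{-1/2}$. Its mean square error is thus $O(1/N)$, uniformly in $\sigma$. On the other hand, suppose that $Z_1$ is jointly Gaussian with $y_1$ and carries at most $\ln N$ nats. Then $\Cov(y_1|Z_1)\geq\sigma^2/N^2$, and so $\Cov(\xi_2|Z_1,y_2)\to1$ as $\sigma\to\infty$. Yet the linear filter of order one which stores $y_1$ is exact. This is why the linear filter in Theorem \ref{th_main} is measured by its order and not by its information.

{\em From order back to memory.} Under (\ref{cond}) the reduction can be reversed by quantization. Hence order and memory are equivalent resources, up to logarithmic factors, the dependence on $\kappa/\epsilon$, and the stated losses in accuracy.

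\begin{proposition}\label{prop_quant}
Consider a zero mean Gaussian model satisfying (\ref{cond}), a linear filter of order $k\geq1$, and $0<\delta\leq1$. There is an $N$-state filter with $\ln N\leq k\ln(9\kappa kT^2/\delta^2)$ such that, for all $t$ and $\alpha$,
\[
(\alpha^\top P_t^Z\alpha)^{1/2}\leq(\alpha^\top P_t^\ell\alpha)^{1/2}+\delta\,(\alpha^\top\Cov(\xi_t)\alpha)^{1/2}.
\]
\end{proposition}
\begin{IEEEproof}
Take $R=I$. Change coordinates, dropping redundant ones, so that $z_t=O_t^\top Y$ with $O_t$ having orthonormal columns. Then $F_t=O_t^\top O_{t-1}$ is a contraction and $I\leq\Cov(z_t)\leq\kappa I$. We may assume that $H_t$ is optimal, so that $H_tH_t^\top\leq\Cov(\xi_t)$.

Let $\Delta=\delta/(2T\sqrt k)$ and $\mu=2\kappa/\Delta$. After each update, clip each coordinate to $[-\mu,\mu]$ and round it with error at most $\Delta$. This needs at most $\mu/\Delta+1\leq9\kappa kT^2/\delta^2$ levels per coordinate. Clipping is nonexpansive, and it changes a coordinate of the exact state by at most $3\kappa^2/\mu^2\leq\Delta^2$ in mean square. Hence the root mean square distance from $z_t$ grows by at most $2\sqrt k\Delta$ per step, and never exceeds $\delta$. The claim follows from $H_tH_t^\top\leq\Cov(\xi_t)$.
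\end{IEEEproof}

A logarithm of the horizon is to be expected in this direction. The sum of $T$ fair coin tosses has linear order one, but even predicting its sign with high probability requires $\Omega(\log T)$ bits \cite{BGW}.

\section{Conclusions}\label{sec_concl}
We have shown that, for Gaussian and possibly degenerate models, any recursive filter with $b$ nats of memory is matched up to a factor $1+\epsilon$, $\epsilon\leq1$, by a linear filter of order $O(\epsilon^{-1}b\log2T)$. The comparison holds for the excess error covariance, at all times and in all directions. If the observation covariance is well conditioned, the order does not depend on the horizon and the filter comes from a convex program. The reduction extends to the minimax risk of finite-state filters over Kullback-Leibler ambiguity sets, in general by mixing linear filters. Two questions remain open: whether the logarithm in Theorem \ref{th_main} can be removed for every Gaussian model, and whether mixing can be avoided in the first claim of Theorem \ref{th_rob}.

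\end{document}
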